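# A Short Approximation Scheme for Lot-Sizing with Minimum Order Quantity

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider single-item lot-sizing with time-dependent capacities and minimum order quantities. The data are nonnegative integers, and the objective consists of fixed and linear procurement costs and linear backlogging costs, with no separate charge for surplus. This problem is known to have a fully polynomial time approximation scheme. We give a much shorter proof of this fact, in which one selection rule is applied once per period and is analyzed by one induction. We then show that the same rule yields a $(1+\epsilon)$-approximation in $O(T^2/\epsilon+T^2\log T+\log Z)$ arithmetic operations, where $T$ is the number of periods and $Z$ is a trivial upper bound on the cost. The earlier bound has leading term $T^5/\epsilon^2$.

## 1 Introduction

In economic lot-sizing, a planner who knows the demands of $T$ periods decides when and how much to order. Wagner and Whitin (1958) solved the basic model by dynamic programming. Zangwill (1966) added backlogging, and Florian and Klein (1971) added constant capacities. With time-dependent capacities the problem is NP-hard (Florian et al. (1980)).

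A minimum order quantity (MOQ) forbids positive orders below a given size. The paper *Single Item Lot-Sizing Problem with Minimum Order Quantity*, cited below as [SIL], studies this requirement. Its main result is a fully polynomial time approximation scheme (FPTAS) for arbitrary MOQs and capacities, with linear backlogging costs and fixed-plus-linear procurement costs (Proposition 7 and Section 4.4 of [SIL]). It also solves two special cases exactly. We do not revisit those; see Mehiri et al. (2026) for a recent treatment of exact algorithms.

We give a new proof of the FPTAS for the same objective. The proof in [SIL] has five stages:

1. derive an exact recursion by a case analysis;
2. derive a rounded recursion by a second case analysis;
3. compare the two recursions;
4. estimate the optimum by a separate approximation algorithm;
5. modify the rounded recursion and the estimate to admit fixed costs.

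Much of the case analysis arises because one budget must pay for both the order and the backlog of a period, and the backlog depends on the order.

We leave the current backlog out of the budget. For each budget we keep the plan that produces the most, and only afterwards charge it for its backlog. This is safe because the plan that produces the most also has the smallest backlog. One induction then replaces the five stages, and fixed costs need no separate argument.

Section 2 states the model. Section 3 discusses the closest earlier schemes and proves the FPTAS. Section 4 shows that the running time of [SIL] is also recovered, and improved.

## 2 Problem Description and Complexity

For each period $t=1,\dots,T$ we are given nonnegative integers: a demand $d_t$, an MOQ $l_t$, a capacity $u_t\ge l_t$, a fixed cost $S_t$, a unit procurement cost $p_t$, and a unit backlogging cost $b_t$. Rational data can be scaled to this form. Let $D_t=d_1+\dots+d_t$, let $c_t(0)=0$, and let $c_t(q)=S_t+p_tq$ for $q>0$. The problem of Sections 4.1 and 4.4 of [SIL] is

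$$
z^*=\min\Big\{\sum_{t=1}^T\big(c_t(x_t)+b_ty_t\big)\ \Big|\ x_t\in\{0\}\cup[l_t,u_t],\ \ y_t\ge0,\ \ \sum_{i=1}^t x_i+y_t\ge D_t\ \text{ for all } t\Big\}. \tag{1}
$$

It suffices to consider integer orders. Once the set of ordering periods is fixed, (1) becomes a linear program whose matrix is an interval matrix with an identity matrix appended, and is therefore totally unimodular. A linear program in nonnegative variables with a totally unimodular matrix, integer right-hand sides and bounds, and a finite optimum has an integer optimal solution (Hoffman and Kruskal (1956)). This is the only outside result used in our scheme.

Let $A_t=\{0\}\cup\{l_t,\dots,u_t\}$. A *plan* for the first $t$ periods is a vector $x\in A_1\times\dots\times A_t$, and its *total* is $|x|=x_1+\dots+x_t$. The empty plan has cost $0$. Extending a plan $x$ for $t-1$ periods by an order $q\in A_t$ gives a plan of cost

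$$
C(x,q)=C(x)+c_t(q)+b_t\,(D_t-|x|-q)^+ . \tag{2}
$$

Thus $z^*$ is the least cost of a plan for all $T$ periods. Every plan has a nonnegative integer cost below

$$
Z=4+\sum_{t=1}^T(S_t+p_tu_t+b_tD_t).
$$

Throughout, $\epsilon\in(0,1]$ is rational. Running times count arithmetic operations, including comparisons and rounding, on numbers of polynomial length.

**Holding costs.** As in [SIL], linear holding costs enter (1) through its coefficients. Suppose the original unit costs of procurement, backlogging and holding are $\hat p_t$, $\hat b_t$ and $h_t$. Set $p_t=\hat p_t+\sum_{j\ge t}h_j$ and $b_t=\hat b_t+h_t$. The identity $I^+=I+(-I)^+$, applied to the net inventory of each period, shows that the original cost equals $C(x)-\sum_t h_tD_t$.

The approximation ratio, both here and in [SIL], refers to $C(x)$. Unless P = NP, no finite ratio can be guaranteed in polynomial time after the constant is subtracted. To see this, take $l_t=u_t=a_t$, a single demand $d_T$, $h_T=\hat b_T=1$, and all other costs zero. The original optimum is then zero exactly when some subset of $a_1,\dots,a_T$ sums to $d_T$.

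## 3 Fully Polynomial Approximation Scheme

The closest earlier work is van Hoesel and Wagelmans (2001), on which [SIL] builds. They index a dynamic program by budgets and maximize the inventory attainable within each budget. We take that idea from them. Their scheme rounds an exact recursion and uses a separate algorithm to estimate the optimum. Chauhan et al. (2005) gave an FPTAS for a knapsack problem with MOQs, without backlogging.

Chubanov et al. (2006) treated capacitated lot-sizing with general monotone costs, and Ng et al. (2010) gave a simpler and faster scheme for that class. Halman et al. (2014) developed a calculus of approximation sets for monotone dynamic programs. These results allow more general costs than ours. They also offer another route to (1), since one may drop the MOQ and charge an order $0<q<l_t$ as if it were $l_t$. That route rests on the proofs of the general results, and we do not use it.

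Keeping one partial solution per cost interval is the classical trimming technique (Ibarra and Kim (1975), Sahni (1976); see Woeginger (2000) for geometric intervals). Our contribution is the rule in Step 2 below. By deferring the backlogging charge, it chooses the order and trims the list in one step.

### 3.1 Dynamic Programming Algorithm

The algorithm takes a finite set $G$ of nonnegative budgets.

**Step 1.** Let $P_0$ consist of the empty plan.

**Step 2.** For $t=1,\dots,T$, build $P_t$ as follows. For each $\beta\in G$, consider the pairs $(x,q)\in P_{t-1}\times A_t$ with

$$
C(x)+c_t(q)\le\beta . \tag{3}
$$

If there are any, put into $P_t$ one with the largest total $|x|+q$, and record its true cost (2).

**Step 3.** Return a cheapest plan in $P_T$, if $P_T$ is not empty.

Given $\beta$ and a plan $x$ with $C(x)\le\beta$, the largest order satisfying (3) is

$$
q=\begin{cases}
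u_t & \text{if } C(x)+c_t(u_t)\le\beta,\\
\lfloor(\beta-C(x)-S_t)/p_t\rfloor & \text{otherwise, if } p_t>0 \text{ and this number is at least } l_t,\\
0&\text{in all other cases.}
\end{cases} \tag{4}
$$

We store a plan as its total, its cost, its last order and a pointer to its predecessor. Since $|P_t|\le|G|$, the algorithm takes $O(T|G|^2)$ operations.

**Claim 1.** *Let $K\ge0$. Suppose that $G$ meets the interval $[a,a+K]$ for every integer $a$ with $0\le a\le z^*+TK$. Then the algorithm returns a plan of cost at most $z^*+TK$.*

*Proof.* Let $x^*$ be an optimal plan, and let $x^{(t)}$ consist of its first $t$ orders. We show by induction that $P_t$ contains a plan with total at least $|x^{(t)}|$ and cost at most $C(x^{(t)})+tK$. This holds for $t=0$, and the case $t=T$ is the claim.

Let $x\in P_{t-1}$ be such a plan for $t-1$. The integer $a=C(x)+c_t(x_t^*)$ satisfies

$$
a\le C(x^{(t-1)})+c_t(x^*_t)+(t-1)K\le z^*+TK,
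$$

so there is a budget $\beta\in[a,a+K]$. The pair $(x,x_t^*)$ satisfies (3) for this budget. Hence the plan $w$ selected for $\beta$ has $|w|\ge|x|+x_t^*\ge|x^{(t)}|$. Its backlog in period $t$ is therefore no larger than that of $x^*$, and (2) and (3) give

$$
C(w)\le a+K+b_t\big(D_t-|x^{(t)}|\big)^+\le C(x^{(t)})+tK. \qquad\square
$$

### 3.2 The Approximation Scheme

Geometrically spaced budgets satisfy Claim 1 without any knowledge of $z^*$. Let $\delta=\epsilon/(2T)$, and define

$$
\beta_0=0,\qquad \beta_{j+1}=\lfloor(1+\delta)(\beta_j+1)\rfloor .
$$

Let $G_\epsilon$ consist of these numbers up to and including the first one that is at least $2Z$.

**Proposition 1.** *With $G=G_\epsilon$, the algorithm is an FPTAS for problem (1). It returns a plan of cost at most $(1+\epsilon)z^*$ in $O(T^3\log^2Z/\epsilon^2)$ operations.*

*Proof.* We apply Claim 1 with $K=\epsilon z^*/T$, so that $z^*+TK=(1+\epsilon)z^*\le2z^*$. The value $a=0$ is itself a budget. An integer $a$ with $1\le a\le2z^*$ satisfies $\beta_j+1\le a\le\beta_{j+1}$ for two consecutive budgets, and then

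$$
\beta_{j+1}\le(1+\delta)a\le a+2\delta z^*=a+K .
$$

This proves the bound on the cost. Since $\beta_{j+1}+1>(1+\delta)(\beta_j+1)$, we have $|G_\epsilon|=O(T\log Z/\epsilon)$, which gives the running time. $\square$

This completes the proof of the FPTAS, fixed costs included.

The variant in which backlogs are forbidden in some periods, such as the last one, follows at once. Compute $Z$ with $b_t=0$ in those periods, and then reset these $b_t$ to twice that value. If the variant is feasible, any plan with a forbidden backlog costs more than twice the optimum and is never returned.

## 4 Running Time

The running time obtained in [SIL] is $O(T^5/\epsilon^2+T\log UB)$, where $UB=\max_t\{S_t+p_tu_t+b_tD_t\}$. Note that $Z\le4+T\cdot UB$. Section 4.1 improves this bound by changing only the budgets. Section 4.2 gives a further, optional speed-up.

### 4.1 Evenly Spaced Budgets

For $B>0$ and an integer $m\ge1$, let $K=B/(mT)$ and

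$$
G(B,m)=\{0,K,2K,\dots,(m+1)TK\}.
$$

The largest budget is $B+TK$. By Claim 1, if $z^*\le B$, then a run with these $O(mT)$ budgets returns a plan of cost at most $z^*+B/m$. We use the same algorithm to find $B$, by bisecting on its exponent as in Hassin (1992).

**Proposition 2.** *A plan for (1) of cost at most $(1+\epsilon)z^*$ can be found in $O(T^3/\epsilon^2+T^3\log T+\log Z)$ operations.*

*Proof.* Say that an integer $e$ *passes* if the run with $G(2^e,1)$ returns a plan of cost at most $2^{e+1}$. If $e$ passes, then $z^*\le2^{e+1}$. If $e$ fails, then $z^*>2^e$ by the preceding paragraph.

If $-2$ passes, the plan returned has cost $0$ and we are done. Otherwise $-2$ fails and $\lceil\log_2Z\rceil$ passes. Bisect between them, always keeping a failing lower end and a passing upper end. After $O(\log\log Z)$ runs we have an $e$ that fails while $e+1$ passes, so $2^e<z^*\le2^{e+2}$. A final run with $G(2^{e+2},\lceil4/\epsilon\rceil)$ returns a plan of cost at most $z^*+\epsilon2^e\le(1+\epsilon)z^*$.

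The final run takes $O(T^3/\epsilon^2)$ operations, each earlier run takes $O(T^3)$, and tabulating the powers of two takes $O(\log Z)$. For any $R\ge1$, the inequality $\log_2y\le y$ with $y=(\log_2Z)/R$ gives

$$
R\log_2\log_2Z\le R\log_2R+\log_2Z. \tag{5}
$$

Taking $R=T^3$ completes the proof. $\square$

### 4.2 Linear Time per Period

Because procurement costs are linear, Step 2 reduces to a maximum over a sliding window. Shaw and Wagelmans (1998) exploit linearity in this way in an exact lot-sizing algorithm.

**Claim 2.** *If $G$ is given in increasing order, the algorithm can be implemented in $O(T|G|)$ operations.*

*Proof.* List $P_{t-1}$ in the order of the budgets that produced it. Totals are nondecreasing along this list, because a larger budget admits more pairs. In one scan from right to left, delete each plan for which some later plan costs no more. This changes none of the maximum totals in Step 2, and the remaining list is sorted by cost.

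By (4), for each $\beta$ it suffices to compare the best pairs of three kinds:

1. $q=0$ and $C(x)\le\beta$;
2. $q=u_t$ and $C(x)\le\beta-c_t(u_t)$;
3. $p_t>0$, $\ q=\lfloor(\beta-C(x)-S_t)/p_t\rfloor$, and $\beta-S_t-p_tu_t<C(x)\le\beta-S_t-p_tl_t$.

All these pairs have $q\in A_t$ and satisfy (3). For the first two kinds, the last eligible plan in the list is best, and its position moves only to the right as $\beta$ grows. For the third kind,

$$
|x|+q=\big\lfloor\big(\beta-S_t+p_t|x|-C(x)\big)/p_t\big\rfloor .
$$

We therefore maximize the key $p_t|x|-C(x)$, which does not depend on $\beta$, over a window of the list. Both ends of the window move only to the right.

Keep in a double-ended queue those plans of the window whose key exceeds all later keys in the window. The front of the queue has the largest key. An entering plan removes from the back all plans whose key is no larger than its own, and plans leaving the window are removed from the front. Each plan enters and leaves the queue at most once, so a period takes $O(|G|)$ operations. $\square$

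**Proposition 3.** *A plan for (1) of cost at most $(1+\epsilon)z^*$ can be found in $O(T^2/\epsilon+T^2\log T+\log Z)$ operations.*

*Proof.* Use Claim 2 for each run in the proof of Proposition 2, and take $R=T^2$ in (5). $\square$

## 5 Conclusion

We have given a short proof of the FPTAS of [SIL] for problem (1), with time-dependent MOQs, capacities, backlogging and fixed costs. The accuracy argument uses only that costs are nonnegative integers and that a larger cumulative production never increases the backlog. The MOQ affects nothing but the computation of the largest affordable order. With evenly spaced budgets and a sliding window, the same selection rule reduces the leading term of the running time from $T^5/\epsilon^2$ to $T^2/\epsilon$, apart from an additive $T^2\log T$.

## References

[SIL] *Single Item Lot-Sizing Problem with Minimum Order Quantity*. Manuscript; the copy consulted gives no authors or date.

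Chauhan, S. S., Eremeev, A. V., Romanova, A. A., Servakh, V. V., and Woeginger, G. J. (2005). Approximation of the supply scheduling problem. *Operations Research Letters*, 33:249–254.

Chubanov, S., Kovalyov, M. Y., and Pesch, E. (2006). An FPTAS for a single-item capacitated economic lot-sizing problem with monotone cost structure. *Mathematical Programming*, 106:453–466.

Florian, M. and Klein, M. (1971). Deterministic production planning with concave costs and capacity constraints. *Management Science*, 18:12–20.

Florian, M., Lenstra, J. K., and Rinnooy Kan, A. H. G. (1980). Deterministic production planning: Algorithms and complexity. *Management Science*, 26:669–679.

Halman, N., Klabjan, D., Li, C.-L., Orlin, J., and Simchi-Levi, D. (2014). Fully polynomial time approximation schemes for stochastic dynamic programs. *SIAM Journal on Discrete Mathematics*, 28:1725–1796.

Hassin, R. (1992). Approximation schemes for the restricted shortest path problem. *Mathematics of Operations Research*, 17:36–42.

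Hoffman, A. J. and Kruskal, J. B. (1956). Integral boundary points of convex polyhedra. In *Linear Inequalities and Related Systems*, pages 223–246. Princeton University Press.

Ibarra, O. H. and Kim, C. E. (1975). Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM*, 22:463–468.

Mehiri, E.-M., Absi, N., and Suzanne, E. (2026). Grid theory and polynomiality in dynamic lot-sizing. arXiv:2610.03559.

Ng, C. T., Kovalyov, M. Y., and Cheng, T. C. E. (2010). A simple FPTAS for a single-item capacitated economic lot-sizing problem with a monotone cost structure. *European Journal of Operational Research*, 200:621–624.

Sahni, S. (1976). Algorithms for scheduling independent tasks. *Journal of the ACM*, 23:116–127.

Shaw, D. X. and Wagelmans, A. P. M. (1998). An algorithm for single-item capacitated economic lot sizing with piecewise linear production costs and general holding costs. *Management Science*, 44:831–838.

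van Hoesel, C. P. M. and Wagelmans, A. P. M. (2001). Fully polynomial approximation schemes for single-item capacitated economic lot-sizing problems. *Mathematics of Operations Research*, 26:339–357.

Wagner, H. M. and Whitin, T. M. (1958). Dynamic version of the economic lot size model. *Management Science*, 5:89–96.

Woeginger, G. J. (2000). When does a dynamic programming formulation guarantee the existence of a fully polynomial time approximation scheme (FPTAS)? *INFORMS Journal on Computing*, 12:57–74.

Zangwill, W. I. (1966). A deterministic multi-period production scheduling model with backlogging. *Management Science*, 13:105–119.
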